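# When random forests help neural networks: exact minimax rates under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forest weighted neural network of Qiu, Xu and Yu is known to be minimax up to a logarithmic factor when the response is bounded and the forest has polynomially many trees. An ordinary network has the same guarantee. This article shows that the forest can improve the exponent of the rate. We first remove the logarithm and the condition on the number of trees. We then prove an oracle inequality for noise with only $q\ge2$ moments, in which the variance of the forest appears raised to the power $q/2$. It gives the exact minimax rate under finite variance for Hölder smoothness at most one. In contrast, every least squares minimizer over a broad range of ReLU architectures is polynomially suboptimal for every finite $q$. On certain spatially inhomogeneous classes, the weighted network is minimax while the ordinary network and the Mondrian forest both lose a power of the sample size. An extension covers all Hölder smoothness levels and the estimation of derivatives.

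**Keywords:** heavy tails, minimax rate, neural networks, nonparametric regression, random forests

## 1 Introduction

Random forests (Breiman, 2001) predict by averaging responses over the leaves of randomized trees. Their theory is most complete for Mondrian forests (Lakshminarayanan et al., 2014). Mourtada et al. (2020) proved that, for low smoothness $\alpha$ in dimension $p$, these forests attain the minimax rate $n^{-2\alpha/(p+2\alpha)}$ of Stone (1982). Cattaneo et al. (2023) reached higher smoothness at interior points by debiasing. Averaging needs little more than a finite noise variance. However, a Mondrian forest is linear in the responses, and linear estimators are suboptimal when the smoothness varies over space (Donoho & Johnstone, 1998).

Neural networks have complementary properties. With light-tailed noise, least squares over ReLU networks is nearly minimax in many models (Jiao et al., 2023; Schmidt-Hieber, 2020), including spatially inhomogeneous ones (Suzuki, 2019). For Gaussian noise and bounded weights, the logarithmic factors were removed by Ou and Bölcskei (2024) in the univariate Lipschitz case and by Nagler (2026) for all Hölder classes. Heavy tails are harmful to least squares (Han & Wellner, 2019). With $q$ noise moments, Fan et al. (2024) obtained the rate $n^{-2\alpha\nu/(p\nu+2\alpha)}$ up to logarithms, where $\nu=1-1/q$ for the squared loss and $\nu=1-1/(2q-1)$ for the Huber loss; see also Ding et al. (2025). Their Huber estimator recovers the minimax exponent if the noise is symmetric. Nguyen et al. (2026) handled finite variance for $\alpha\le1$ by writing a kernel estimator as a network.

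Several proposals combine the two methods, such as the neural random forests of Biau et al. (2019). We study the random forest weighted neural network (RWN) of Qiu et al. (2024). Their main risk bound, Corollary 2, is $n^{-2\alpha/(p+2\alpha)}\log n$ for $\alpha\le1$. It requires a bounded response, a fixed trade-off parameter, at least of order $n^{4\alpha/(p+2\alpha)}$ trees, and smoothness of an auxiliary population minimizer. This result leaves open whether the forest brings any gain in rate. It also does not cover their $V$-statistic type estimator, whose trade-off parameter is $1/n$.

We sharpen their bound and answer both questions. The $V$-statistic type estimator attains the exact minimax rate for $\alpha\le1$ under finite variance, with no symmetry of the noise. For $p=\alpha=1$ and $q=2$, this is $n^{-2/3}$, against the above rates $n^{-2/5}$ for least squares and $n^{-1/2}$ for the Huber loss. We also prove that ordinary least squares networks cannot match it, and we exhibit models in which RWN is polynomially better than both of its components. Smoothing the responses before a fit is an old idea (Brown et al., 2008; Cristóbal Cristóbal et al., 1987), and local polynomial and wavelet estimators are known to be minimax under moment conditions (Averkamp & Houdré, 2005; Stone, 1982). Our contributions are the oracle inequality for RWN, the lower bound for every least squares minimizer, and the resulting separation.

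Section 2 fixes notation and recalls the estimator. Section 3 contains the upper and lower bounds. Section 4 treats other kernels and gradient learning, and Section 5 discusses what remains open. The proofs are in the supplementary material that follows.

## 2 Methods

### 2.1 Notations

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in[0,1]^p$ and
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0.$$
We write $\|f\|$ for the $L_2(\mathbb P_X)$ norm and $\|U\|_{L_t}=(\mathbb E|U|^t)^{1/t}$ for a random variable $U$. On $\mathbb R^n$, let $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. In this notation a function stands for its vector of values at $X_1,\dots,X_n$. Positive constants $c,C$ may change from line to line and depend only on $p$ and the fixed quantities in the assumptions.

Let $\mathcal F_n$ be the set of ReLU multi-layer perceptrons with $\mathcal D$ hidden layers of width at most $\mathcal W$ that are bounded in absolute value by $B$ on $[0,1]^p$. The weights are unrestricted. The complexity and approximation error of this class are measured by
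$$V=\mathcal W^2\mathcal D\min\{\mathcal W\mathcal D+\log n,\ \mathcal D\log(n\mathcal W\mathcal D)\},\qquad \mathcal A_n=\inf_{f\in\mathcal F_n}\|f-f^*\|^2. \tag{1}$$
For fixed width and $\mathcal D\ge\log n$, we have $V\asymp\mathcal D^2$.

We use two smoothness classes, each with an associated index $\beta$.

- The Hölder class $\mathcal H^\alpha$, $\alpha>0$. All derivatives of orders $0,\dots,\ell=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $\gamma$. Here $\beta=\min(\alpha,1)$.
- The Nikolskii class $\mathcal H_r^\alpha$, with $1\le r\le2$ and $p(1/r-1/2)<\alpha\le1$. Its members satisfy $|f|\le B$ and $\int|f(x+h)-f(x)|^r\,dx\le\gamma^r\|h\|_2^{\alpha r}$ for all $h$. Here $\beta=\alpha r/2$.

The integral is over those $x$ for which $x$ and $x+h$ lie in the cube. For $p=1$, $\mathcal H_1^1$ is a ball of functions of bounded variation. In both classes,
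$$\int|f(x+h)-f(x)|^2\,dx\le C\|h\|_2^{2\beta}. \tag{2}$$
Put $\rho_n=n^{-2\alpha/(p+2\alpha)}$. Both classes contain a Hölder ball of order $\alpha$. Hence no estimator has worst-case risk $o(\rho_n)$, even with uniform design and Gaussian noise (Stone, 1982).

### 2.2 Neural networks with random forest weights

Draw $M$ independent Mondrian partitions of $[0,1]^p$ with lifetime $\lambda\ge1$, independently of the data. Let $A_m(x)$ be the leaf of the $m$th partition that contains $x$, and set
$$w_\lambda(x,x')=\frac1M\sum_{m=1}^M\mathbb I\{x'\in A_m(x)\},\qquad w_{ij}=w_\lambda(X_i,X_j).$$
For $0<\tau\le1$, the RWN estimator of Qiu et al. (2024) is
$$\hat f_{\tau,n}=\operatorname*{argmin}_{f\in\mathcal F_n}\ \frac\tau n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\frac{1-\tau}{n(n-1)}\sum_{i\ne j}w_{ij}\{Y_j-f(X_i)\}^2. \tag{3}$$
The choice $\tau=1$ is ordinary least squares, and $\tau=1/n$ gives the $V$-statistic type estimator. Throughout, a *minimizer* is any measurable choice whose objective value is within $n^{-2}$ of the infimum. All our bounds, upper and lower, hold for every such choice.

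## 3 Theory

Completing the square shows that (3) is a weighted least squares fit to locally averaged responses. We work with this form conditionally on the design and the forest, so no $U$-process or population minimizer is needed. The basic assumptions are as follows.

(A1) $f^*\in\mathcal H$, where $\mathcal H$ is $\mathcal H^\alpha$ or $\mathcal H_r^\alpha$.

(A2) $X$ has a Lebesgue density bounded above by $\overline p$.

Explicit rates are stated for the architecture
$$\mathcal W\ge25p+31\ \text{ fixed},\qquad \mathcal D\asymp n^{p/(2p+4\alpha)}. \tag{4}$$
Siegel (2023, Theorem 2) proved that networks of width $25p+31$ and depth $\mathcal D$ approximate the unit ball of the Besov space $B^\alpha_\infty(L_r)$ in $L_s$ with error $C\mathcal D^{-2\alpha/p}$, whenever $1\le r,s\le\infty$ and $1/r-1/s<\alpha/p$. We take $r=s=\infty$ for $\mathcal H^\alpha$ and $s=2$ for $\mathcal H^\alpha_r$. Clipping at $\pm B$ costs one layer. Thus (A1), (A2) and (4) imply
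$$\mathcal A_n+V/n\le C\rho_n, \tag{5}$$
and for $\mathcal H^\alpha$ this holds without (A2).

The widths $12\max\{p\lfloor N^{1/p}\rfloor,N+1\}$ used by Qiu et al., with $N$ fixed, also give (5) for $\mathcal H^\alpha$ with $\alpha\le1$ under (A2). Indeed, at depth $12U+14$ they achieve $L_2$ error $19\sqrt p\,\gamma(NU)^{-2\alpha/p}$ (Shen et al., 2020, Theorem 1.1).

### 3.1 Exact rate with any number of trees

We begin with fixed $\tau$ and light tails.

(A3) $\mathbb E(e^{|\varepsilon|/\sigma}\mid X)\le2$ for some $\sigma>0$.

**Theorem 1** Fix $0<\tau\le1$ and assume (A1)–(A3) with $\mathcal H=\mathcal H^\alpha$. For all $\mathcal W,\mathcal D,M,\lambda\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat f_{\tau,n}-f^*\|^2\le C\left[\mathcal A_n+\frac{V+t}n+\lambda^{-2p-2\beta}+\min\left\{\frac tM,\Big(\frac t\lambda\Big)^{2p+2\beta}\right\}\right].$$
Moreover, $\mathbb E\|\hat f_{\tau,n}-f^*\|^2\le C(\mathcal A_n+V/n+\lambda^{-2p-2\beta})$. The constant may depend on $\tau$.

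Combining this with (5) gives the following.

**Corollary 1** In Theorem 1, take the architecture (4) and $\lambda\gtrsim n^{\alpha/\{(p+2\alpha)(p+\beta)\}}$. Then $\mathbb E\|\hat f_{\tau,n}-f^*\|^2\le C\rho_n$ for every $\alpha>0$ and every $M\ge1$.

Relative to Corollary 2 of Qiu et al. (2024), the logarithm and the smoothness assumption on the population minimizer are gone, and one tree suffices. For $\alpha\le1$, their bias term $\lambda^{-p-2\alpha}$ improves to $\lambda^{-2p-2\alpha}$. An ordinary network is also minimax under light tails, so a gain in rate must be sought elsewhere.

### 3.2 Exact rate under heavy tails

We replace (A3) by a moment condition and allow $\tau$ to vanish. When $\tau$ is small, (3) weights each point by the local design density, so we also bound that density from below.

(A4) $\mathbb E(|\varepsilon|^q\mid X)\le\sigma^q$ for some $2\le q<\infty$ and $\sigma>0$.

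(A5) The density of $X$ is at least $\underline p>0$ on $[0,1]^p$.

**Theorem 2** Assume (A1), (A2), (A4) and (A5). Let $1\le\lambda^p\le n/(\log n)^2$, $M\ge(\log n)^{p+2}$ and $0<\tau\le1$. Put $\theta=(1-\tau)/(\tau\lambda^p+1-\tau)$. For every architecture,
$$\mathbb E\|\hat f_{\tau,n}-f^*\|^2\le C\left\{\mathcal A_n+\frac Vn+\theta^2\lambda^{-2\beta}+\theta\Big(\frac{\lambda^p}n\Big)^{q/2}+(1-\theta)\Big(\frac Vn\Big)^{1-1/q}\right\},$$
where $C$ does not depend on $\tau$. In particular, for $\tau\le1/n$,
$$\mathbb E\|\hat f_{\tau,n}-f^*\|^2\le C\left\{\mathcal A_n+\frac Vn+\lambda^{-2\beta}+\Big(\frac{\lambda^p}n\Big)^{q/2}\right\}. \tag{6}$$

The term $(V/n)^{1-1/q}$ is the cost of heavy tails in the least squares bound of Fan et al. (2024), and the forest removes it. In turn, the network reduces the variance $\lambda^p/n$ of the forest to $(\lambda^p/n)^{q/2}$. For $q>2$ the trees can therefore be grown much deeper than would be appropriate for prediction.

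**Corollary 2** Assume (A1), (A2), (A4), (A5) and
$$\frac2q+\frac p{2\beta}\le1+\frac p{2\alpha}. \tag{7}$$
Take $\tau=1/n$, $\lambda\asymp\rho_n^{-1/(2\beta)}$, $M\ge(\log n)^{p+2}$ and the architecture (4). Then
$$\mathbb E\|\hat f_{1/n,n}-f^*\|^2\le Cn^{-2\alpha/(p+2\alpha)}.$$

For the Hölder classes considered by Qiu et al., $\beta=\alpha$, so finite variance suffices. For $p=1$, four moments suffice for every $\mathcal H^\alpha$. For $\mathcal H_r^\alpha$, condition (7) reads $(p/\alpha)(1/r-1/2)\le1-2/q$, which always holds for some finite $q$.

### 3.3 Outperforming both components

Let $\mathcal P$ be the set of laws satisfying (A1) and (A4) with $X$ uniform on the cube.

**Theorem 3** Fix $\mathcal H$, $2\le q<\infty$, $\sigma>0$ and $a_0\ge1$. There are $\delta,c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $\min(\mathcal W,\mathcal D)\ge40$, $V\le cn$, and either $\mathcal W\le a_0$ or $\mathcal D\le\mathcal W^{a_0}$. Then every least squares minimizer $\hat f_{1,n}$ satisfies
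$$\sup_{\mathcal P}\mathbb E\|\hat f_{1,n}-f^*\|^2\ge n^{\delta}\rho_n.$$

This covers fixed-width networks, including (4), and wide networks whose depth is at most polynomial in the width. The closest earlier result is the lower bound of Fan et al. (2024, Section 4), from whom we take the idea of fitting outliers by spikes. They construct an inaccurate network whose empirical loss is below that of $f^*$. This shows that some approximate minimizer is poor, but it does not exclude an accurate global minimizer with very narrow spikes. We exclude this by comparing the optimal objective values across a sequence of noise laws. Narrow spikes use more network capacity than wide ones, so for some law in the sequence the minimizer must have a large $L_2$ error.

Call an estimator *linear* if it has the form $\sum_iY_i\varphi_i(x)$, where the $\varphi_i$ may depend on the design and on independent randomization. Mondrian forests are linear for all $\lambda$ and $M$, as are their debiased versions. The next bound is of the type proved by Donoho and Johnstone (1998). We include a short proof for our model.

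**Proposition 1** Let $\mathcal H=\mathcal H_r^\alpha$ with $r<2$ and $\alpha r\le p$. Every linear estimator $\tilde f$ satisfies $\sup_{\mathcal P}\mathbb E\|\tilde f-f^*\|^2\ge cn^{-2\beta/(p+2\beta)}$.

Since $\beta<\alpha$ here, Corollary 2, Theorem 3 and Proposition 1 combine as follows.

**Corollary 3** Let $\mathcal H=\mathcal H_r^\alpha$ with $r<2$ and $\alpha r\le p$, and assume (7). Over $\mathcal P$, the RWN estimator of Corollary 2 has worst-case risk of order $\rho_n$. For some $\delta>0$ and all large $n$, every Mondrian forest and every network estimator covered by Theorem 3 has worst-case risk at least $n^\delta\rho_n$.

Such classes exist for every $p$ and every $q>2$: take $\alpha=1/2$ and $r$ close to 2. For univariate functions of bounded variation and four noise moments, RWN attains $n^{-2/3}$. The Mondrian forest cannot beat $n^{-1/2}$, and the ordinary network cannot beat $n^{-2/3+\delta}$.

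## 4 More extensions

### 4.1 Other random forest kernels

Let $N_m(x)$ be the number of design points in $A_m(x)$. The normalized kernel is $\tilde w_{ij}=M^{-1}\sum_m\mathbb I\{X_j\in A_m(X_i)\}/N_m(X_i)$.

**Proposition 2** Let $f^*\in\mathcal H^\alpha$, let $\mathbb P_X$ be arbitrary, and let $M\ge1$.

(a) Under (A4) with $q=2$, every minimizer over $\mathcal F_n$ of $n^{-2}\sum_{i,j}\tilde w_{ij}\{Y_j-f(X_i)\}^2$ has risk at most $C(\mathcal A_n+V/n+\lambda^{-2\beta}+\lambda^p/n)$.

(b) Fix $\tau$ and assume (A3). Compute $w_{ij}$ from any forest, possibly built using the responses, whose leaves each contain at most $k\le n$ design points. Then (3) has risk at most $C\{\mathcal A_n+V/n+(k/n)^2\}$.

For $\alpha\le1$, part (a) gives the exact rate under finite variance with one tree and no design assumption. Part (b) applies to Breiman's forests.

### 4.2 Gradient learning

Qiu et al. (2024) also proposed a first-order Taylor version of their loss for learning $f^*$ and $\nabla f^*$ together. We use the Taylor polynomial of degree $\ell=\lceil\alpha\rceil-1$, with one network for each multi-index $\nu$:
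$$(\hat f_\nu)_{|\nu|\le\ell}=\operatorname*{argmin}_{f_\nu\in\mathcal F_n}\ \frac1{n^2}\sum_{i,j}w_{ij}\Big\{Y_j-\sum_{|\nu|\le\ell}f_\nu(X_i)\frac{(X_j-X_i)^\nu}{\nu!}\Big\}^2. \tag{8}$$
The case $\ell=1$ is their criterion.

**Theorem 4** Let $f^*\in\mathcal H^\alpha$ for any $\alpha>0$, and assume (A2), (A5) and (A4) with $q=2$. Take $\lambda\asymp n^{1/(p+2\alpha)}$, $M\ge(\log n)^2$ and the architecture (4). Then, for all $|\nu|\le\ell$,
$$\mathbb E\|\hat f_\nu-\partial^\nu f^*\|^2\le Cn^{-2(\alpha-|\nu|)/(p+2\alpha)}.$$

These are the optimal rates of Stone (1982) for the function and each derivative.

## 5 Discussion

Forest weights can change the exponent of a network's risk. Local averaging dilutes the outliers that the network would otherwise fit, and the network then filters the noise left by the small leaves.

Several questions remain. We have not shown that (7) is necessary, and we have not optimized the exponent $\delta$. Theorem 3 does not cover overparameterized networks, or networks of growing width whose depth exceeds every power of the width. As in Qiu et al. (2024), the tuning uses the smoothness, and the results concern global minimizers rather than the output of a training algorithm.

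## Supplementary material

Suprema over $\mathcal F_n$ may be restricted to a countable subset that is dense in the supremum norm, so they are measurable. The loss is at most $4B^2$ and $V\ge\log n\ge1$. In the upper bounds we may therefore assume that $n$ is large and $V\le n$. We use the following consequence of Markov's inequality:
$$U\ge0,\quad\mathbb Ee^U\le e^a\quad\Longrightarrow\quad\|U\|_{L_t}\le a+t\quad(t\ge1). \tag{S1}$$

We also use Propositions 1 and 2 of Mourtada et al. (2020). A Mondrian partition has $(1+\lambda)^p$ leaves on average. Up to its boundary, $A_m(x)$ is distributed as
$$[0,1]^p\cap\prod_{k=1}^p[x_k-E_k/\lambda,\ x_k+E_k'/\lambda], \tag{S2}$$
where the $E_k,E_k'$ are independent standard exponential variables. In particular, $\mathbb Ew_\lambda(x,x')=e^{-\lambda\|x-x'\|_1}$ (Balog et al., 2016).

### S.1 Complexity of the network class

The first lemma uses the two counting arguments of Goldberg and Jerrum (1995) and Bartlett et al. (2019).

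**Lemma 1** On any set of at most $2n$ points, $\mathcal F_n$ has a $(B/n)$-net in the supremum norm that consists of at most $e^{CV}$ of its members.

*Proof.* The network has $\mathcal S\le C\mathcal W^2\mathcal D$ parameters. Any $k$ polynomials of degree at most $d$ in these parameters produce at most $2(2ekd)^{\mathcal S}$ patterns of positivity (Anthony & Bartlett, 1999, Theorem 8.3). It suffices to count the patterns of $\mathbb I\{f(x)>jB/n\}$, where $x$ ranges over the given points and $|j|\le n$. Two networks with the same pattern differ by at most $B/n$ at each point.

First, fix a point and declare each hidden neuron active or inactive. All preactivations and the output become polynomials of degree at most $\mathcal D+1$. Over all points, declarations and thresholds, this gives at most $2n2^{\mathcal{WD}}(\mathcal{WD}+2n+1)$ polynomials, whose signs determine the pattern. The logarithm of the count is at most $C\mathcal S(\mathcal{WD}+\log n)$.

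Second, partition the parameter space layer by layer according to the signs of the preactivations, and finally according to the thresholds. At each of these $\mathcal D+1$ stages, each cell is split by at most $2n(\mathcal W+2n+1)$ polynomials of degree at most $\mathcal D+1$. The logarithm of the count is at most $C\mathcal S\mathcal D\log(n\mathcal{WD})$. Take the smaller bound. ∎

The next lemma uses offset symmetrization, as in Liang et al. (2015).

**Lemma 2** For a fixed $g$ with $|g|\le B$, let
$$Z(g)=\sup_{f\in\mathcal F_n}\max\big\{0,\ \|f-g\|^2-2\|f-g\|_n^2,\ \|f-g\|_n^2-2\|f-g\|^2\big\}.$$
Then $\|Z(g)\|_{L_t}\le C(V+t)/n$ for $t\ge1$.

*Proof.* Let $(X_i')$ be an independent copy of the design. Put $h_i=(f-g)^2(X_i)$ and $h_i'=(f-g)^2(X_i')$, and let $\xi_i$ be independent random signs. Jensen's inequality, followed by random swaps of $X_i$ and $X_i'$, gives
$$\mathbb Ee^{snZ(g)}\le1+2\,\mathbb E\sup_f\exp\Big[s\sum_i\big\{\tfrac32\xi_i(h_i'-h_i)-\tfrac12(h_i'+h_i)\big\}\Big].$$
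Take $s=1/(9B^2)$. Since $(h_i'-h_i)^2\le4B^2(h_i'+h_i)$, the exponential has $\xi$-expectation at most one for each $f$. Passing to the net of Lemma 1 on the $2n$ points changes the sum by at most $CB^2$. Hence $\mathbb Ee^{snZ(g)}\le e^{CV}$, and (S1) applies. ∎

### S.2 A basic inequality and the smoothed noise

Fix $f_0\in\mathcal F_n$ with $\|f_0-f^*\|^2\le\mathcal A_n+1/n$. Write $\varepsilon$ also for the vector of errors. For $e\in\mathbb R^n$ and $\eta>0$, let
$$\Xi_\eta(e)=\sup_{f\in\mathcal F_n}\big\{\langle f-f_0,e\rangle_n-\eta\|f-f_0\|_n^2\big\}.$$
This function of $e$ is nonnegative and convex, vanishes at zero, and satisfies
$$\Xi_\eta(e+e')\le\Xi_{\eta/2}(e)+\|e'\|_n^2/(2\eta). \tag{S3}$$

**Lemma 3** Let $Q$ have nonnegative entries and row sums $d_i\in[1/\kappa,\kappa]$. Suppose $\hat f\in\mathcal F_n$ minimizes $n^{-1}\sum_{i,j}Q_{ij}\{Y_j-f(X_i)\}^2$ to within $1/n$. Put $b_i=\sum_jQ_{ij}\{f^*(X_j)-f^*(X_i)\}$ and $\eta=1/(8\kappa)$. Then, with $C$ depending only on $\kappa$,
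$$\|\hat f-f^*\|^2\le C\big\{\mathcal A_n+n^{-1}+Z(f^*)+\|b\|_n^2+\Xi_\eta(Q\varepsilon)\big\}.$$

*Proof.* Let $u_i=(\hat f-f_0)(X_i)$. Comparing the objective at $\hat f$ and at $f_0$ gives
$$\sum_id_iu_i^2\le2\sum_iu_i\big\{d_i(f^*-f_0)(X_i)+b_i+(Q\varepsilon)_i\big\}+1.$$
Consequently,
$$(\kappa^{-1}-2\eta)\|u\|_n^2\le2\|u\|_n\big(\kappa\|f_0-f^*\|_n+\|b\|_n\big)+2\Xi_\eta(Q\varepsilon)+n^{-1}.$$
Young's inequality and the triangle inequality yield
$$\|\hat f-f^*\|_n^2\le C\big\{\|f_0-f^*\|_n^2+\|b\|_n^2+\Xi_\eta(Q\varepsilon)+n^{-1}\big\}.$$
Apply the definition of $Z(f^*)$ to both $\hat f$ and $f_0$. ∎

Part (c) of the next lemma is the main step towards Theorem 2.

**Lemma 4** Condition on the design and the Mondrian partitions. Let $G$ be a fixed symmetric matrix with nonnegative entries and row sums at most $\kappa$. The following bounds hold, with constants depending also on $\kappa$ and $\eta$.

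(a) Under (A3), $\|\Xi_\eta(G\varepsilon)\|_{L_t}\le C(V+t)/n$.

(b) Under (A4), $\mathbb E\,\Xi_\eta(G\varepsilon)\le C(V/n)^{1-1/q}$.

(c) Under (A4), if all $G_{ij}\le\mu\le1$, then $\mathbb E\,\Xi_\eta(G\varepsilon)\le C(V/n+\mu^{q/2})$.

*Proof.* The operator norms of $G$ on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most $\kappa$. By Lemma 1, there is a set $\mathcal U\subset[-2B,2B]^n$ of at most $e^{CV}$ vectors such that
$$n\Xi_\eta(G\varepsilon)\le\max_{u\in\mathcal U}\big(u^\top G\varepsilon-\eta\|u\|_2^2\big)+\frac{B\kappa}n\sum_j|\varepsilon_j|+4\eta B^2.$$
The last two terms have bounded mean, and under (A3) their $L_t$ norm is at most $Ct$. It remains to bound the maximum.

Suppose that independent variables $\xi_j$ satisfy $\log\mathbb Ee^{y\xi_j}\le C_0y^2$ for $|y|\le y_0$, and that $\mathcal U'\subset[-a,a]^n$ has at most $e^{CV}$ elements. With $s=\min\{\eta/(C_0\kappa^2),\,y_0/(\kappa a)\}$, each $u\in\mathcal U'$ satisfies $\mathbb E\exp\{s(u^\top G\xi-\eta\|u\|_2^2)\}\le1$. Summing over $u$ and using (S1), we get
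$$\Big\|\max_{u\in\mathcal U'}\big(u^\top G\xi-\eta\|u\|_2^2\big)_+\Big\|_{L_t}\le C(1+a/y_0)(V+t). \tag{S4}$$
Under (A3), expanding the exponential shows that $\xi=\varepsilon$ qualifies with $C_0=2\sigma^2$ and $y_0=1/\sigma$. This proves (a).

Now assume (A4) and let $T\ge1$. Put
$$\tilde\varepsilon_j=\varepsilon_j\mathbb I\{|\varepsilon_j|\le T\},\qquad\xi_j=\tilde\varepsilon_j-\mathbb E\tilde\varepsilon_j,\qquad\xi_j'=\varepsilon_j-\xi_j.$$
The $\xi_j'$ are independent and centred, with $\mathbb E|\xi_j'|\le2\sigma^qT^{1-q}$ and $\mathbb E\xi_j'^2\le\sigma^qT^{2-q}$. By concavity, $x\log(1+T)/T\le\log(1+x)$ on $[0,T]$. Therefore, for $|y|\le y_0:=\{1+(q-2)\log(1+T)\}/T$,
$$\log\mathbb Ee^{y\xi_j}\le\frac{y^2}2\mathbb E\big(\tilde\varepsilon_j^2e^{|y\tilde\varepsilon_j|}\big)\le\frac{ey^2}2\mathbb E(1+|\varepsilon_j|)^q\le C_0y^2. \tag{S5}$$

For (b), take $T=(n/V)^{1/q}$. By (S4) with $a=2B$, the part involving $\xi$ has mean at most $CTV$. The other part is at most $2B\kappa\sum_j|\xi_j'|$, whose mean is at most $CnT^{1-q}$. Both bounds equal $Cn(V/n)^{1-1/q}$.

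For (c), note that $\sum_jG_{ij}^2\le\kappa\mu$. If $q=2$, the claim follows from (S3) and $\mathbb E\|G\varepsilon\|_n^2\le\kappa\mu\sigma^2$. Let $q>2$ and $T=\mu^{-1/2}$. We have
$$u^\top G\xi'\le\frac\eta2\|u\|_2^2+\frac{\|G\xi'\|_2^2}{2\eta},\qquad\mathbb E\|G\xi'\|_2^2\le Cn\mu T^{2-q}=Cn\mu^{q/2}.$$
With $v=G\xi$, it remains to bound $\max_{u\in\mathcal U}\sum_i(u_iv_i-\eta u_i^2/2)$. Split the sum according to whether $|u_i|\le a$, where $a=4q\log(1+T)/(\eta T)$.

For the small coordinates, apply (S4), with $\eta/2$ in place of $\eta$, to the vectors $(u_i\mathbb I\{|u_i|\le a\})_i$. Since $a/y_0\le4q/\{\eta(q-2)\}$, their expected contribution is at most $CV$.

A large coordinate contributes at most $2B|v_i|\mathbb I\{|v_i|>\eta a/2\}$, whatever $u$ is. Because $TG_{ij}\le1/T\le y_0$, (S5) gives $\mathbb Ee^{\pm Tv_i}\le e^{C_0\kappa}$. Hence
$$\mathbb P(|v_i|>\eta a/2)\le Ce^{-T\eta a/2}\le CT^{-2q}.$$
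Since $\mathbb Ev_i^2\le C$, the Cauchy–Schwarz inequality bounds the expected total contribution of the large coordinates by $CnT^{-q}=Cn\mu^{q/2}$. ∎

### S.3 Proof of Theorem 1

Apply Lemma 3 with $Q_{ii}=\tau$ and $Q_{ij}=(1-\tau)w_{ij}/(n-1)$ for $i\neq j$. This matrix is symmetric, with row sums in $[\tau,1]$. Lemmas 2 and 4(a) control $Z(f^*)$ and $\Xi_\eta(Q\varepsilon)$. By exchangeability, the $L_t$ norm of $\|b\|_n^2$ is at most $\|b_1\|_{L_{2t}}^2$.

Put $\chi_m=\int_{A_m(X_1)}\{f^*(x)-f^*(X_1)\}\,d\mathbb P_X(x)$ and $\bar\chi=M^{-1}\sum_m\chi_m$. Given $X_1$ and the forest, $b_1$ is an average of $n-1$ independent bounded variables with mean $(1-\tau)\bar\chi$. Hoeffding's inequality gives
$$\|b_1\|_{L_{2t}}\le\|\bar\chi\|_{L_{2t}}+C\sqrt{t/n}.$$
By (A2) and the Hölder condition, $|\chi_m|\le C\{\operatorname{diam}A_m(X_1)\}^{p+\beta}$. By (S2),
$$\|\chi_m\|_{L_{2t}}\le C(t/\lambda)^{p+\beta},\qquad|\mathbb E(\chi_m\mid X_1)|\le C\lambda^{-p-\beta}.$$
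The $\chi_m$ are bounded and are independent given $X_1$. The triangle inequality and Hoeffding's inequality give, respectively, the two bounds in
$$\|\bar\chi\|_{L_{2t}}\le C\min\big\{(t/\lambda)^{p+\beta},\ \lambda^{-p-\beta}+\sqrt{t/M}\big\}.$$
So the first bound of the theorem holds for the $L_t$ norm of the loss. Markov's inequality gives the probability statement, and $t=1$ gives the bound on the mean. ∎

### S.4 Proofs of Theorem 2 and Corollary 2

Let $G_{ij}=\lambda^pw_{ij}/(n-1)$ for $i\ne j$, and $G_{ii}=0$.

**Lemma 5** Under the conditions of Theorem 2, there is a constant $\kappa\ge1$ such that, with probability at least $1-C/n$, all row sums of $G$ lie in $[1/\kappa,\kappa]$.

*Proof.* Fix $i$, condition on $X_i$, and let $U_m=\lambda^p\mathbb P_X\{A_m(X_i)\}$. These variables are independent and identically distributed. Write $\bar U$ for their average.

With probability $e^{-2p}$, all the exponential variables in (S2) exceed one, and then $U_m\ge\underline p$. By Chernoff's inequality, $\bar U\ge\underline pe^{-2p}/2$ except with probability $e^{-cM}$.

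By (S2), $U_m$ is dominated by $\overline p\prod_k(E_k+E_k')$, so $\mathbb EU_m\le2^p\overline p$. Let $z=\log(Mn^2)$. Except with probability $2p/n^2$, every $U_m$ is at most $\overline p(2z)^p$. Chernoff's inequality for the variables truncated at this level gives
$$\mathbb P(\bar U>2^{p+1}\overline p)\le2p/n^2+\exp\{-M/(3z^p)\}.$$
The condition on $M$ implies $M/z^p\ge c(\log n)^2$.

Given also the forest, $\sum_{j\ne i}w_{ij}$ is a sum of independent $[0,1]$-valued variables, and its mean is $(n-1)\lambda^{-p}\bar U$. On the preceding events this mean is at least $c(\log n)^2$. The sum is thus within a factor two of its mean, except with probability $2e^{-c(\log n)^2}$. A union bound over $i$ finishes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal E$ be the event of Lemma 5, which depends only on the design and the forest. Its complement contributes at most $C/n$ to the risk.

Set $Q=(1-\theta)I+\theta G$. The objective in Lemma 3 equals that in (3) multiplied by $\lambda^p/(\tau\lambda^p+1-\tau)\le n$. Hence Lemma 3 applies on $\mathcal E$. By convexity,
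$$\Xi_\eta(Q\varepsilon)\le(1-\theta)\Xi_\eta(\varepsilon)+\theta\,\Xi_\eta(G\varepsilon).$$
Bound the first term by Lemma 4(b) with the identity matrix, and the second by Lemma 4(c) with $\mu=\lambda^p/(n-1)$.

On $\mathcal E$, the Cauchy–Schwarz inequality gives $b_i^2\le\kappa\theta^2\sum_jG_{ij}\{f^*(X_j)-f^*(X_i)\}^2$. By (A2) and (2),
$$\mathbb E\big(\|b\|_n^2\mathbb I_{\mathcal E}\big)\le C\theta^2\lambda^p\int_{\mathbb R^p}e^{-\lambda\|h\|_1}\|h\|_2^{2\beta}\,dh\le C\theta^2\lambda^{-2\beta}.$$
Together with Lemma 2, this proves the first bound.

If $\tau\le1/n$, then $1-\theta\le\lambda^p/n$. Since $V\le n$, Young's inequality gives
$$(1-\theta)(V/n)^{1-1/q}\le(\lambda^p/n)(V/n)^{1-2/q}\le(\lambda^p/n)^{q/2}+V/n,$$
which proves (6). ∎

*Proof of Corollary 2.* Since $n=\rho_n^{-1-p/(2\alpha)}$, condition (7) gives
$$\lambda^p/n\asymp\rho_n^{1+p/(2\alpha)-p/(2\beta)}\le\rho_n^{2/q}.$$
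Thus Theorem 2 applies for large $n$. By (5), each term in (6) is $O(\rho_n)$. ∎

### S.5 Proof of Theorem 3

We first show that a network can place more spikes when the spikes are wider. The construction combines iterates of the tent map (Telgarsky, 2016) with the idea of bit extraction (Bartlett et al., 2019). For fixed width it is close to the sparse encoding of Siegel (2023).

We use one known fact. A continuous piecewise linear function on $\mathbb R$, constant outside $[0,1]$ and specified by between 3 and $u^2L$ knots in $[0,1]$, is a ReLU network of width at most $20u$ and depth at most $30L$. This form is stated by Ou and Bölcskei (2024, Section 2.2) and refines a construction of Daubechies et al. (2022).

**Lemma 6** Let $\min(\mathcal W,\mathcal D)\ge40$ and $\max(\mathcal W,\mathcal D)\ge160$. For every integer $k\ge1$ there is an integer $K\ge c\,\mathcal W^2\mathcal D^2\log(\mathcal W)/k$ with the following property. Choose one point in the interior of each of the $K$ equal subintervals of $[0,1]$. Then some network $g:\mathbb R\to[0,1]$ of width $\mathcal W$ and depth $\mathcal D$ equals one at all these points and vanishes outside a set of length $5\cdot2^{-k}$.

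*Proof.* Put
$$u=\lfloor\mathcal W/40\rfloor,\quad L=\lfloor\mathcal D/33\rfloor,\quad m=\lfloor\log_2(\mathcal W/5)\rfloor,\quad J=\lfloor u^2L/4\rfloor\ge1,\quad s=\lceil Lm/k\rceil.$$
Then $K=Js$ has the stated size. Write the chosen points as $(is+j+t_{ij})/K$, where $0\le i<J$, $0\le j<s$ and $0<t_{ij}<1$.

Let $\Delta(x)=1-|2x-1|$. Its iterate $\Delta^k$ maps each closed dyadic interval of length $2^{-k}$ onto $[0,1]$. Choosing preimages backwards from $j=s-1$, we find $\vartheta_i\in[0,1]$ with
$$|\Delta^{jk}(\vartheta_i)-t_{ij}|\le2^{-k}\qquad(0\le j<s).$$

Remove short pieces from both ends of each block $[i/J,(i+1)/J]$. Choose them to have total length at most $2^{-k}$ and to contain none of the chosen points. On the rest of block $i$, set $\vartheta(z)=\vartheta_i$ and $y(z)=Kz-is$. At the block endpoints and outside $[0,1]$, set $\vartheta=0$ and $y=-2$. Interpolate linearly on the removed pieces. Each function has $3J+1\le u^2L$ knots, so the pair is computed with width $40u$ and depth $30L$.

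With $\psi(x)=(2-|x|)_+$, define
$$g(z)=\min\Big\{1,\ \sum_{j=0}^{s-1}\psi\Big(2^k\big[y(z)-j-\Delta^{jk}\{\vartheta(z)\}\big]\Big)\Big\}.$$
Then $g=1$ at the chosen points and $g=0$ outside $[0,1]$. Off the removed pieces, each pair $(i,j)$ contributes support of length at most $4\cdot2^{-k}/K$. This proves the support bound.

It remains to count neurons. Given $x=\Delta^{lm}(\vartheta)$, the $2^m$ neurons $(x-i2^{-m})_+$, $0\le i<2^m$, yield $x,\Delta(x),\dots,\Delta^m(x)$ as linear combinations. Since $(s-1)k<Lm$, $L$ such layers produce all the required iterates, at most $m$ of them per layer. Each term $\psi$ needs three neurons in the following layer. Two more neurons carry $y+2$ and the running sum, both of which are nonnegative. A final layer takes the minimum.

This stage has width $2^m+3m+2\le\mathcal W$ and depth $L+2$. The total depth is at most $31L+2\le\mathcal D$, and identity layers fill the remainder. ∎

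*Proof of Theorem 3.* After rescaling and, if necessary, shrinking $\mathcal P$, we may assume $B=1$ and $\sigma\le1$. Write $\hat f=\hat f_{1,n}$ and let $R$ be its worst-case risk over $\mathcal P$.

**Step 1: reduction.** By Siegel (2023, Theorem 3), some function in the unit ball of $W^\alpha(L_\infty)$ has $L_2$ distance at least
$$c\min\{\mathcal W^2\mathcal D^2\log(\mathcal{WD}),\ \mathcal W^3\mathcal D^2\}^{-\alpha/p}$$
from all networks of width $\mathcal W$ and depth $\mathcal D$. A fixed multiple of this function lies in $\mathcal H$, so
$$R\ge cV^{-2\alpha/p}. \tag{S6}$$
If $V\le n^{p/(2p+4\alpha)}$, then $R\ge c\rho_n^{1/2}$ and we are done.

Assume from now on that $V>n^{p/(2p+4\alpha)}$. If $\mathcal W\le a_0$, then (1) forces $\mathcal D\ge\log n$ for large $n$. If $\mathcal D\le\mathcal W^{a_0}$, then $V\le2\mathcal W^2\mathcal D^2\log n\le2\mathcal W^{2+2a_0}\log n$ forces $\log n\le C\log\mathcal W$. In both cases $V\le C\mathcal W^2\mathcal D^2\log\mathcal W$. For large $n$, Lemma 6 therefore applies with
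$$K\ge c_1V/k. \tag{S7}$$
We shall prove that $R\ge c(V/n)^{1-\delta_0}$ for some $\delta_0>0$. Put $\Lambda=\log(n/V)$. By the choice of $c$ in the theorem, $\Lambda$ may be assumed to exceed any fixed constant.

**Step 2: a family of noise laws.** Let $T_1$ be the largest power of two not exceeding $\sigma(n/V)^{1/q}$. Then $\Lambda/(2q)\le\log T_1\le\Lambda$. Let $N\in[1,V]$ be a number to be chosen in Step 3. For $2\le T\le T_1$, set
$$\pi_T=(\sigma/T)^q,\qquad h_T=N/(n\pi_T)\le1.$$
Under $P_T$, the design is uniform and $Y=T\zeta$. Given $X$, the variable $\zeta$ takes each of the values $\pm1$ with probability $\frac12\pi_T\mathbb I\{X_{(1)}\le h_T\}$, and is zero otherwise. Here $X_{(1)}$ is the first coordinate. Thus $f^*=0$ and $P_T\in\mathcal P$.

Call observation $i$ an outlier if $\zeta_i\ne0$. This has probability $N/n\le1/2$ for every $T$. Let $\mathcal O$ record all the $\zeta_i$ and the positions of the outliers. Define
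$$\Gamma(f)=\sum_i\zeta_if(X_i),\qquad H(T)=\mathbb E_T\sup_{f\in\mathcal F_n}\Big\{\Gamma(f)-\frac nT\|f\|^2\Big\}.$$
The supremum is a function of $\mathcal O$ alone.

**Step 3: $H(T_1)$ is small.** The definition of $Z(0)$ gives
$$H(T)\le\mathbb E_T\sup_f\Big\{\Gamma(f)-\frac n{2T}\|f\|_n^2\Big\}+\frac n{2T}\mathbb EZ(0).$$
By Lemma 2 the last term is at most $CV/T$. Condition on the design and pass to the net of Lemma 1, at a cost of at most 2. Take $s=\frac12\log T$, so that $se^s\le T$. Since $\pi_T\le T^{-2}$, for $|x|\le1$ we have
$$\mathbb E_T(e^{s\zeta_ix}\mid X_i)\le\exp(\pi_Ts^2x^2e^s/2)\le\exp\{sx^2/(2T)\}.$$
Hence the expected maximum over the net is at most $CV/s$. As $V\ge\log n\ge\log T$, we conclude that $H(T)\le C_1V/\log T$, with $C_1\ge1$ independent of $N$ and $T$.

Now choose $N=8C_1V/\log T_1$. Then
$$8C_1V/\Lambda\le N\le16qC_1V/\Lambda,\qquad H(T_1)\le N/8, \tag{S8}$$
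and $N\in[1,V]$ when $\Lambda$ is large.

**Step 4: $H(T_0)$ is large.** Let $\delta_0=\min\{1/(4q),\ c_1/(64q^2C_1)\}$. Let $T_0$ be the largest power of two not exceeding $(n/V)^{2\delta_0}$, and put $k=\lceil\log_2(80/\pi_{T_0})\rceil$. For large $\Lambda$ we have $32\le T_0\le T_1$ and $k\le4q\delta_0\Lambda$. By (S7) and (S8), $K\ge N$.

Under $P_{T_0}$, divide $[0,h_{T_0}]$ into $K$ equal intervals. Call an interval occupied if it contains the first coordinate of a positive outlier. The expected number of occupied intervals is
$$K\Big\{1-\Big(1-\frac N{2nK}\Big)^n\Big\}\ge K\big(1-e^{-N/(2K)}\big)\ge\frac{3N}8.$$
Select the first such coordinate in each occupied interval, and the midpoint of each unoccupied one. Apply Lemma 6 to the rescaled points and set $f(x)=g(x_{(1)}/h_{T_0})$. This function belongs to $\mathcal F_n$ and depends only on the positive outliers.

Given the positive outliers, each other observation is a negative outlier in $\{f\ne0\}$ with probability at most $5\cdot2^{-k}N/n$. The expected number of these is at most $N/16$. Also,
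$$\frac n{T_0}\|f\|^2\le5\cdot2^{-k}nh_{T_0}=\frac{5\cdot2^{-k}N}{\pi_{T_0}}\le\frac N{16}.$$
It follows that
$$H(T_0)\ge3N/8-N/16-N/16=N/4. \tag{S9}$$

**Step 5: a small risk forces $H$ to decrease slowly.** Under $P_T$, the estimator $\hat f$ maximizes $\Gamma(f)-n\|f\|_n^2/(2T)$ to within $1/(2T)$. Let $f_1\in\mathcal F_n$ depend only on $\mathcal O$. Given $\mathcal O$, each remaining design point has density at most $(1-N/n)^{-1}\le2$. Therefore
$$\mathbb E_T\big(n\|f_1\|_n^2\big)\le N+2n\,\mathbb E_T\|f_1\|^2.$$
Compare $\hat f$ with $f_1$, drop the nonnegative term $n\|\hat f\|_n^2/(2T)$, and let $f_1$ approach the supremum in $H(T)$. This gives
$$\mathbb E_T\Gamma(\hat f)\ge H(T)-(N+1)/(2T)\ge H(T)-N/T. \tag{S10}$$

Suppose $2T\le T_1$. Since $h_{2T}=2^qh_T$, multiplying the first coordinate of every outlier by $2^q$ turns the law of $\mathcal O$ under $P_T$ into its law under $P_{2T}$. The function
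$$f_2(x)=\hat f(2^{-q}x_{(1)},x_{(2)},\dots,x_{(p)})$$
belongs to $\mathcal F_n$ and satisfies $\|f_2\|^2\le2^q\|\hat f\|^2$. Its values at the stretched outliers are those of $\hat f$ at the original ones. Hence
$$H(2T)\ge\mathbb E_T\Gamma(\hat f)-2^{q-1}nR/T.$$
Together with (S10), this gives $H(T)-H(2T)\le(N+2^{q-1}nR)/T$.

**Step 6: conclusion.** Sum the last inequality over $T=T_0,2T_0,\dots,T_1/2$. By (S8) and (S9),
$$N/8\le H(T_0)-H(T_1)\le(2N+2^qnR)/T_0.$$
Since $T_0\ge32$,
$$R\ge2^{-q-4}\frac{NT_0}n\ge c\,\frac{(V/n)^{1-2\delta_0}}{\log(n/V)}\ge c(V/n)^{1-\delta_0}.$$
Combining this with (S6) and minimizing over $V$ yields $R\ge cn^{-2\alpha/\{p+2\alpha/(1-\delta_0)\}}$. This exceeds $n^\delta\rho_n$ for some $\delta>0$ and all large $n$. ∎

### S.6 Proof of Proposition 1

Take Gaussian noise whose variance $\sigma_0^2>0$ is small enough for (A4). Let $h=1/\lceil n^{1/(p+2\beta)}\rceil$ and divide $[0,1]^p$ into $K=h^{-p}$ cubes $I_k$ of side $h$. Put $\phi_k(x)=c_2h^{-1}\operatorname{dist}(x,\mathbb R^p\setminus I_k)$ and $m=\lceil h^{2\beta}K\rceil$. Since $2\beta\le p$, we have $m\le\min(K,2h^{2\beta}K)$.

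Let $f=\sum_k\xi_k\phi_k$, where $m$ uniformly chosen coefficients are independent random signs and the others vanish. This function is bounded by $c_2$, is $(2c_2/h)$-Lipschitz, and has support of volume at most $2h^{\alpha r}$. Hence
$$\int|f(x+z)-f(x)|^r\,dx\le4h^{\alpha r}(2c_2)^r\min(1,\|z\|_2/h)^r\le4(2c_2)^r\|z\|_2^{\alpha r}.$$
So $f\in\mathcal H_r^\alpha$ when $c_2$ is small.

The vector $\xi$ has mean zero and covariance $(m/K)I$. Given the design and the randomization, the risk of a linear estimator is quadratic in $\xi$. Its average is therefore unchanged if $\xi\sim N(0,(m/K)I)$, and so is at least the Bayes risk for this Gaussian prior. The supports are disjoint, so by Jensen's inequality that Bayes risk satisfies
$$\sum_k\|\phi_k\|^2\,\mathbb E\Big\{\frac Km+\sigma_0^{-2}\sum_i\phi_k(X_i)^2\Big\}^{-1}\ge\frac c{h^{-2\beta}+nh^p}\ge cn^{-2\beta/(p+2\beta)}.\qquad∎$$

### S.7 Proof of Proposition 2

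(a) The matrix $Q=(\tilde w_{ij})$ has row sums one. It is an average of $M$ orthogonal projections, each of rank at most the number of leaves of its tree. By convexity of the squared Frobenius norm,
$$\mathbb E\|Q\varepsilon\|_n^2\le\sigma^2\mathbb E\|Q\|_F^2/n\le\sigma^2(1+\lambda)^p/n.$$
Also $|b_i|\le CM^{-1}\sum_m\{\operatorname{diam}A_m(X_i)\}^\beta$, so $\mathbb Eb_i^2\le C\lambda^{-2\beta}$ by (S2). Apply Lemma 3, Lemma 2 and (S3).

(b) The matrix of Section S.3 is $Q=\tau I+Q'$, where $Q'$ is symmetric with nonnegative entries and row sums at most $k/n$. Thus $|b_i|\le2Bk/n$, and (S3) gives
$$\Xi_\eta(Q\varepsilon)\le\Xi_{\eta/2}(\tau\varepsilon)+C(k/n)^2\|\varepsilon\|_n^2.$$
These bounds and Lemma 3 are deterministic, so they hold however the forest was built. Apply Lemma 2, and Lemma 4(a) with $G=\tau I$. ∎

### S.8 Proof of Theorem 4

We adapt the usual analysis of local polynomial estimators. By the approximation theorem quoted in Section 3, there are $f_{0,\nu}\in\mathcal F_n$ with $\|f_{0,\nu}-\partial^\nu f^*\|_\infty\le C\lambda^{|\nu|-\alpha}$. Define
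$$g_{ij}=\frac{\lambda^pw_{ij}}n,\qquad z_{ij}=\Big(\frac{\lambda^{|\nu|}(X_j-X_i)^\nu}{\nu!}\Big)_{|\nu|\le\ell},\qquad u_i=\big(\lambda^{-|\nu|}(\hat f_\nu-f_{0,\nu})(X_i)\big)_{|\nu|\le\ell},$$
$$\Sigma_i=\sum_jg_{ij}z_{ij}z_{ij}^\top,\qquad r_{ij}=f^*(X_j)-\sum_{|\nu|\le\ell}f_{0,\nu}(X_i)\frac{(X_j-X_i)^\nu}{\nu!}.$$

We first bound $\Sigma_i$ from below. Condition on $X_i=x$, and let $I_x=\{x'\in[0,1]^p:\|x'-x\|_\infty\le1/\lambda\}$. By (S2), each $A_m(x)$ contains $I_x$ with probability at least $e^{-2p}$. So $w_\lambda(x,\cdot)\ge e^{-2p}/2$ on $I_x$, except with probability $e^{-cM}$.

The set $\lambda(I_x-x)$ contains a cube of side $1/2$ with a vertex at the origin. By (A5) and the linear independence of monomials, for $j\ne i$,
$$\lambda^p\,\mathbb E\big(\mathbb I\{X_j\in I_x\}z_{ij}z_{ij}^\top\big)\succeq cI.$$
The entries of $z_{ij}$ are bounded by one when $X_j\in I_x$, and $\mathbb P_X(I_x)\le C\lambda^{-p}$. Bernstein's inequality, applied entrywise, gives the same lower bound with a smaller constant for the empirical average over $j\ne i$, except with probability $Ce^{-cn\lambda^{-p}}$. Thus the event $\mathcal E$ that $\Sigma_i\succeq cI$ for all $i$ has probability at least $1-C/n$.

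Comparing (8) at $(\hat f_\nu)$ and at $(f_{0,\nu})$ gives
$$\sum_iu_i^\top\Sigma_iu_i\le2\sum_{i,j}g_{ij}(u_i^\top z_{ij})(r_{ij}+\varepsilon_j)+1.$$
Use $2(u_i^\top z_{ij})r_{ij}\le\frac12(u_i^\top z_{ij})^2+2r_{ij}^2$, and then Young's inequality for the noise term. On $\mathcal E$ we obtain
$$\sum_i\|u_i\|_2^2\le C\Big\{\sum_{i,j}g_{ij}r_{ij}^2+\sum_i\Big\|\sum_jg_{ij}z_{ij}\varepsilon_j\Big\|_2^2+1\Big\}.$$

Put $D_{ij}=1+\lambda\|X_i-X_j\|_1$. Taylor's theorem gives $|r_{ij}|\le C\lambda^{-\alpha}D_{ij}^\alpha$, and also $\|z_{ij}\|_2\le CD_{ij}^\alpha$. The formula for $\mathbb Ew_\lambda$ and (A2) give $\mathbb E\sum_jg_{ij}D_{ij}^{2\alpha}\le C$. The errors are conditionally independent and centred, and $g_{ij}\le\lambda^p/n$. Therefore
$$\mathbb E\Big(\mathbb I_{\mathcal E}\,\frac1n\sum_i\|u_i\|_2^2\Big)\le C(\lambda^{-2\alpha}+\lambda^p/n)\le C\lambda^{-2\alpha}.$$
Since the networks are bounded, it follows that $\mathbb E\|\hat f_\nu-\partial^\nu f^*\|_n^2\le C\lambda^{2|\nu|-2\alpha}$. Lemma 2 with $g=\partial^\nu f^*$ transfers this bound to the population norm at a cost of $CV/n\le C\lambda^{-2\alpha}$. ∎
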